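# Optimal rates in index approximation of regression functions when densities may vanish

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regression $m$ of $Y\in[0,1]$ on $X\in[0,1]^d$ is approximated by a regression on $p<d$ linear indices, whose orientation optimizes a least squares or Kullback–Leibler type criterion. No index model is assumed, the design density $f$ is not trimmed, and $m$ may reach $0$ and $1$. We suppose that $mf$ and $(1-m)f$ are Hölder of order $s\ge2$ on $\mathbb R^d$, and that the criterion decreases at least quadratically away from an interior maximum. The minimax rate for the orientation is then $n^{-\gamma}$, up to a logarithmic factor in the lower bound, where
$$\gamma=\min\Big\{\frac12,\ \frac{s-1}{s+p},\ \frac{2s}{3s+2p-2}\Big\}.$$
Uniform root-$n$ estimation is possible if and only if $s\ge\max(p+2,\,2p-2)$. Strictly above this threshold we construct an asymptotically normal estimator. The index approximation itself has minimax mean squared error of order $n^{-s/(s+p)}$.

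## 1 Introduction

Let $(Y_1,X_1),\dots,(Y_n,X_n)$ be independent copies of $(Y,X)$, with $X\in\mathbb R^d$, and let $m(x)=E(Y|X=x)$. When $d$ is large it is common to replace $m$ by a regression $r_\theta(t)=E(Y|X\theta=t)$ on $p<d$ linear indices. An index model asserts that, for some $\theta$, nothing is lost. Projection pursuit (Friedman and Stuetzle (1981)) makes no such assertion and looks for the best $\theta$. Delecroix, Hristache and Patilea (1999), hereafter DHP, define it as
$$\theta_\psi=\arg\max_\theta Q(\theta),\qquad Q(\theta)=E\,\psi\big(Y,r_\theta(X\theta)\big),\tag{1}$$
where $\psi$ is the log-likelihood of a linear exponential family. The Gaussian family gives the first projective direction of Hall (1989). For binary $Y$, the Bernoulli family gives the indices having the largest mutual information with $Y$.

The attraction of $\theta_\psi$ is that it can be estimated at a parametric rate in a fully nonparametric model. Hall (1989) proved this for least squares. DHP treat general $\psi$, with the joint choice of orientation and bandwidth introduced by Härdle, Hall and Ichimura (1993). Later work allowing misspecification includes Ichimura and Lee (2010) and Andresen (2014).

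The results of DHP rest on two positivity conditions. The design is trimmed so that the density of the index stays away from zero, and $r_\theta$ stays away from the boundary of the domain of $\psi$. Without an index model, trimming changes the parameter. The second condition excludes a success probability that vanishes over a range of index values. DHP suggest that trimming can be removed, and that several indices can be handled like one. We ask when the parameter (1) can really be estimated at rate $n^{-1/2}$, and what the best rate is otherwise.

Under the Hölder and curvature assumptions of Section 2, with smoothness $s\ge2$, the answer is governed by
$$\gamma_1=\frac{s-1}{s+p},\qquad \gamma_2=\frac{2s}{3s+2p-2},\qquad \gamma=\min\{1/2,\gamma_1,\gamma_2\}.$$
We attain the rate $n^{-\gamma}$ and show that no estimator improves on it by more than a power of $\log n$. The rate is parametric exactly when
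$$s\ \ge\ s_p:=\max(p+2,\ 2p-2).$$

For one index, $s_1=3$. This means Lipschitz second derivatives, the order of smoothness that DHP impose on the projected functions. At this order both positivity conditions can be dropped, and at no lower order. For $s=2$ the rate is $n^{-1/3}$ up to logarithms. With two indices and $s=3$ it is $n^{-2/5}$. For the Bernoulli criterion, the lower bounds hold even with a known design.

The two exponents have different sources. The exponent $\gamma_1$ comes from regions where a density is uniformly small. The exponent $\gamma_2$ comes from *valleys*, where a density nearly vanishes, quadratically, along a hypersurface. Valleys affect the rate only from five indices on.

The closest work we know on functionals of small densities is that of Han, Jiao, Weissman and Wu (2020). They obtain the rate $(n\log n)^{-s/(s+p)}+n^{-1/2}$ for the entropy of a $p$-variate density in a Lipschitz ball of order $s\le2$. Our $\gamma_1$ is their exponent with the loss of one derivative. Our threshold, however, lies in the range $s>2$, where the zeros of a nonnegative function need not be flat. We know of no earlier counterpart of $\gamma_2$.

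Several tools are borrowed. They are moment-matching priors (Lepski, Nemirovski and Spokoiny (1999)), estimation by pairwise tests (Le Cam (1973), Birgé (2006)), the inequality of Glaeser (1963), and a decomposition by local scale in the manner of Fefferman and Phong (1978). Bandwidths adapted to the height of a density appear in Patschkowski and Rohde (2016).

Section 2 gives the assumptions and the estimator, and Section 3 states the results. The first part of the appendix contains two auxiliary lemmas, and the second contains the proofs.

## 2 Definitions and assumptions

### 2.1 Model assumptions

Let $Y\in[0,1]$. Up to a term free of $r$, a linear exponential log-likelihood can be written $\psi(y,r)=\Phi(r)+\Phi'(r)(y-r)$. Then $Q(\theta)=E\,\Phi(r_\theta(X\theta))$.

**Condition Ψ** The function $\Phi$ is continuous on $[0,1]$, $\Phi''>0$ on $(0,1)$, and $\kappa(r)=r(1-r)\Phi''(r)$ extends to a $C^\infty$ function on $[0,1]$.

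The least squares, Bernoulli and Poisson criteria have $\kappa(r)=2r(1-r)$, $1$ and $1-r$, respectively.

We identify the orientation by fixing its first $p$ rows to be the identity. Thus for $x=(\bar x,z)\in\mathbb R^p\times\mathbb R^{d-p}$ we write
$$x\theta=\bar x+z\theta,\qquad \theta\in\Theta=[-1,1]^{(d-p)\times p}.$$
Let $\Sigma(s,L)$ be the Hölder ball: the derivatives of order $k<s$ are bounded by $L$, and those of the largest such order $k$ are $(s-k)$-Hölder with constant $L$.

**Assumption 1** The vector $X$ has a density $f$ supported in $[0,1]^d$. The functions $f_1=mf$ and $f_0=(1-m)f$ belong to $\Sigma(s,L)$ on $\mathbb R^d$, with $s\ge2$.

**Assumption 2** There is an interior point $\theta_\psi$ of $\Theta$ such that $Q(\theta_\psi)-Q(\theta)\ge\lambda\|\theta-\theta_\psi\|^2$ on $\Theta$, where $\lambda>0$.

Let $\mathcal P$ be the class of laws satisfying both assumptions. The zero sets of $f_0$ and $f_1$ are unrestricted, but a jump of $f$ at the edge of its support is not allowed. Positive constants $c,C$ may depend on $s,L,\lambda,d,p$ and $\Phi$.

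For a monomial $w(z)$ of degree at most two and $y\in\{0,1\}$, put
$$g_y^w(t)=\int w(z)f_y(t-z\theta,z)\,dz,\qquad g_y=g_y^1,\qquad g=g_0+g_1 .$$
Then $r_\theta=g_1/g$ and $\partial g_y/\partial\theta_{ji}=-\partial_ig_y^{z_j}$. The functions $g_y^w$ lie in $\Sigma(s,L)$, are supported inside a fixed cube $\mathcal T$, and satisfy $0\le g_y^w\le g_y$.

A nonnegative function $u$ on $\mathbb R$ with $L$-Lipschitz derivative satisfies Glaeser's inequality $u'^2\le2Lu$. This follows by minimizing the quadratic Taylor upper bound. Hence
$$|\nabla g_y^w|^2\le CLg_y .\tag{2}$$

We have $Q(\theta)=\int H(g_0,g_1)\,dt$, where $H(g_0,g_1)=g\,\Phi(r)$ and $r=g_1/g$. The partial derivatives of $H$ are $H_y=\psi(y,r)$ and
$$H_{11}=\frac{(1-r)\kappa(r)}{g_1},\quad H_{00}=\frac{r\kappa(r)}{g_0},\quad H_{01}=-\frac{\kappa(r)}g,\qquad\text{so that}\quad |H_{yy'}|\le \frac C{\sqrt{g_yg_{y'}}}.\tag{3}$$

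**Lemma 1** *Let $f_0,f_1\in\Sigma(s,L)$ be nonnegative and supported in $[0,1]^d$, with any total mass. Then $Q=\int H(g_0,g_1)$ is differentiable, with*
$$\frac{\partial Q}{\partial\theta_{ji}}=\sum_{y,y'}\int H_{yy'}\;g_y^{z_j}\;\partial_ig_{y'}\,dt,\tag{4}$$
*where a term is zero at points with $g_yg_{y'}=0$. The gradient and its Lipschitz constant are at most $CL$, with $C$ independent of $L$.*

**Proof:** Let a superscript $\eta>0$ denote evaluation at $(g_0+\eta,g_1+\eta)$, and set $Q^\eta=\int_{\mathcal T}H^\eta$. Then
$$\frac{\partial Q^\eta}{\partial\theta_{ji}}=-\sum_y\int H_y^\eta\,\partial_ig_y^{z_j}\,dt=-\sum_y\int H_y^\eta(x\theta)\,z_j\,\partial_if_y(x)\,dx .$$
Integrating the middle expression by parts gives (4) with $H^\eta_{yy'}$. Differentiating the last one gives
$$\frac{\partial^2Q^\eta}{\partial\theta_{ji}\partial\theta_{lk}}=\sum_{y,y'}\int H^\eta_{yy'}\big(\partial_ig_y^{z_j}\,\partial_kg_{y'}^{z_l}-\partial_ig_y^{z_jz_l}\,\partial_kg_{y'}\big)\,dt.\tag{5}$$
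By (2) and (3), both integrands are bounded by $CL$. Let $\eta\to0$ and use dominated convergence. ■

### 2.2 The estimator of $\theta_\psi$

We first estimate (4) at a fixed $\theta$. Given $(Y,X)$, draw independent Bernoulli variables $Y^*$ and $U$ with means $Y$ and $X_{p+j}$. The subdensities of $X\theta$ on $\{Y^*=y,U=1\}$ and $\{Y^*=y,U=0\}$ are $g_y^{z_j}$ and $g_y-g_y^{z_j}$.

By (3), each of $H_{11}-\kappa(0)/g_1$, $H_{00}-\kappa(1)/g_0$ and $H_{01}$ is a smooth function of $r\in[0,1]$ divided by $g$. So (4) is a sum of three functionals of the form
$$G(a)=\int\omega(a)\cdot a'\,dt .$$
Here $a=(a_1,\dots,a_k)$ consists of two or four of these subdensities, and a prime denotes $\partial_i$. The map $\omega$, with values in $\mathbb R^k$, is homogeneous of degree zero and smooth on $[0,\infty)^k\setminus\{0\}$. We set $\omega(0)=0$ and $\Omega=D\omega^T-D\omega$, and write $|\cdot|$ for the $\ell_1$ norm. An observation contributing to $a_j$ is said to have mark $j$. Unmarked observations are ignored in counts and contribute zero to averages.

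We use three independent samples. Since constants do not matter, we call the size of each $n$.

*First sample: the bandwidths.* Let $h_0=n^{-1/(s+p)}$, and let $h$ range over the numbers $2^jh_0\le1$, $j\ge0$. For each $h$ put
$$\varepsilon=h^s,\qquad \nu=nh^{s+p}\ge1 .$$
The *cells* of size $h$ are the cubes $I=t_I+[-h,h]^p$, $t_I\in h\mathbb Z^p$, that meet $\mathcal T$. Their product tent functions $\tau_I$ sum to one on $\mathcal T$. Let $I^*$ be the concentric cube three times as large. *Select* $I$ if $h=h_0$, or if $I^*$ contains at least $\nu^3$ marked observations.

Let $T_h$ be the sum of $\tau_I$ over the selected cells of size $h$, and define
$$\chi_I=1\{I\text{ selected}\}\;\tau_I\prod_{\tilde h>h}(1-T_{\tilde h}).$$
By telescoping, $\sum_I\chi_I=1$ on $\mathcal T$. Also $|\nabla\chi_I|\le C/h$. Call $I$ *active* if $\chi_I$ is not identically zero on $\mathcal T$.

*Second sample: local fits.* Let $\mathcal F_I$ be the set of polynomials of degree less than $s$ with values in $[\varepsilon,C_0]$ on $I^*$, where $C_0$ is a large constant. Estimate each $a_j$ on $I$ by the element of $\mathcal F_I$ given by Lemma 3 in the appendix. This yields a vector $\hat a_I$.

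*Third sample: an average.* Define
$$\phi=\sum_I\big\{\chi_I\,\Omega(\hat a_I)\hat a_I'-\chi_I'\,\omega(\hat a_I)\big\}.\tag{6}$$
The estimator $\widehat G$ is the sample mean in which an observation with mark $j$ and index $t$ contributes $\phi_j(t)$. Adding the three functionals for each coordinate gives an estimator $\widehat{\nabla Q}(\theta)$.

*Maximization.* Let $\delta_k=2^{-k}\operatorname{diam}\Theta$, and let $k_n$ be the last $k$ with $\delta_k\ge n^{-\gamma}$. Start from any $\theta^0\in\Theta$. At stage $k=0,\dots,k_n$, take a $c_0\delta_k$-net, of bounded cardinality, of $\{\theta\in\Theta:\|\theta-\theta^k\|\le\delta_k\}$, where $c_0$ is a small constant.

For each point $\theta$ of the net, estimate $Q(\theta)-Q(\theta^k)$ by integrating $\widehat{\nabla Q}$ along the segment from $\theta^k$ to $\theta$. Do this on each of 11 fresh batches of size $\lfloor n2^{k-k_n}/22\rfloor$, and take the median. Let $\theta^{k+1}$ maximize this median, and set $\widehat\theta=\theta^{k_n+1}$.

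The construction uses $s$, $L$ and $\lambda$. It is designed to establish the rate, and we make no claim about its computational cost.

## 3 Convergence results

Condition Ψ is in force throughout, with $s\ge2$ and $1\le p<d$. All bounds are for $n$ large enough.

### 3.1 The parametric part

**Theorem 1** *We have $\ \sup_{\mathcal P}E\|\widehat\theta-\theta_\psi\|^2\le Cn^{-2\gamma}$.*

**Proof:** See the appendix. ■

Let $R_n=\inf_{\tilde\theta}\sup_{\mathcal P}(E\|\tilde\theta-\theta_\psi\|^2)^{1/2}$, the infimum being over all estimators.

**Theorem 2** *Let $L$ be large enough and $\lambda$ small enough. Then $R_n\ge cn^{-1/2}$. If $s<s_p$, then*
$$R_n\ge n^{-\gamma}(\log n)^{-C}.$$
*Hence $R_n=O(n^{-1/2})$ if and only if $s\ge s_p$. The displayed bound holds for binary $Y$ in each of the following submodels.*

*(i) The design density is a suitable fixed, known $C^\infty$ function. Here we require $\kappa(0)>0$, as for the Bernoulli and Poisson criteria.*

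*(ii) The regression is a suitable known $C^\infty$ function with values in $[1/4,3/4]$. It may depend on $n$, with derivatives bounded uniformly in $n$.*

**Proof:** See the appendix. ■

In (i), the laws used in the proof differ only where the density of the index equals a positive constant. So for the Bernoulli criterion, discarding regions of low index density would not remove the difficulty. In (ii), the difficulty comes from the design alone, and it affects least squares as well.

Strictly above the threshold we recover a sandwich limit law of the form given by DHP. Put $r_\theta^\eta=(g_1+\eta)/(g+2\eta)$.

**Theorem 3** *Let $s>s_p$. For every law in $\mathcal P$, the function $Q$ is twice continuously differentiable, and $\nabla_\theta\psi(Y,r_\theta^\eta(X\theta))$ has an $L_2$ limit $S_\theta$ as $\eta\to0$. Put $W_\psi=-\nabla^2Q(\theta_\psi)$ and $M_\psi=E\,S_{\theta_\psi}S_{\theta_\psi}^T$. There is an estimator $\tilde\theta$ such that, under every law in $\mathcal P$,*
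$$\sqrt n\,(\tilde\theta-\theta_\psi)\xrightarrow{\mathcal D}\mathcal N\big(0,W_\psi^{-1}M_\psi W_\psi^{-1}\big).$$

**Proof:** See the appendix. ■

### 3.2 The nonparametric part

**Theorem 4** *Let $L$ be large enough and $\lambda$ small enough. Then*
$$\inf_{\hat m}\ \sup_{\mathcal P}\ E\int\big\{\hat m(x)-r_{\theta_\psi}(x\theta_\psi)\big\}^2f(x)\,dx\ \asymp\ n^{-s/(s+p)} .$$
*The lower bound holds even if $\theta_\psi$ is known.*

**Proof:** See the appendix. ■

So an unknown orientation does not slow the estimation of the approximation, even below the threshold. The exponent is smaller than the usual $2s/(2s+p)$. The same effect of small densities is known for Hellinger loss (Birgé (1986)).

## 4 Appendix

### 4.1 Appendix 1: nonnegative functions and local estimation

We use the equivalence of norms on polynomials of bounded degree. We also use Markov's inequality: on an interval of length $l$, a polynomial $P$ of degree $J$ satisfies $\sup|P'|\le2J^2l^{-1}\sup|P|$. Combined with the proof of Glaeser's inequality, these give, for $P\in\mathcal F_I$,
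$$|\nabla P|^2\le Ch^{-2}P\,\sup_IP\quad\text{on }I.\tag{7}$$

The first lemma locates the points where a nonnegative function has a large logarithmic derivative.

**Lemma 2** *Let $u\in\Sigma(s,L)$ be nonnegative on $\mathbb R$ and supported in a fixed bounded interval. There are countably many pairs $(t_k,\rho_k)$, with $\rho_k>0$ and $\sum_k\rho_k\le C$, such that every $t$ with $u(t)>0$ satisfies, for some $k$,*
$$|t-t_k|\,|u'(t)|\le Cu(t),\qquad u'(t)^2\le C\rho_k^{s-2}u(t).\tag{8}$$
*If $s>2$, then $\int_{\{0<u\le\tau\}}u'^2/u\to0$ as $\tau\to0$, uniformly in $u$.*

**Proof:** Put $\rho(t)=\max_{0\le j<s}|u^{(j)}(t)|^{1/(s-j)}$. By Taylor's formula, for $c$ small,
$$|u^{(j)}(t+x)-u^{(j)}(t)|\le\tfrac12\rho(t)^{s-j}\qquad(j<s,\ |x|\le c\rho(t)).$$
Vitali's lemma covers $\{u>0\}$ by intervals $J$, each with some centre $t$ and radius $c\rho(t)/2$, whose concentric fifths are disjoint. The corresponding values of $\rho$ have a bounded sum.

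Fix such a $J$ and its value $\rho$. On the doubled interval $2J$ we have $|u'|\le C\rho^{s-1}$, and $u'$ is $C\rho^{s-2}$-Lipschitz. For $t\in J$, take $x=-u'(t)/(C'\rho^{s-2})$, with $C'$ large, in
$$0\le u(t+x)\le u(t)+u'(t)x+C\rho^{s-2}x^2 .$$
This gives the second inequality in (8).

For some $j_0<s$, $|u^{(j_0)}|$ lies between $\frac12\rho^{s-j_0}$ and $\frac32\rho^{s-j_0}$ on $2J$. Let $Z$ consist of the endpoints of $2J$ and the zeros in $2J$ of the derivatives $u^{(j)}$, $0\le j<j_0$. By Rolle's theorem, $Z$ has bounded cardinality. Let $D(t)$ be the distance to $Z$. We claim that $D|u'|\le Cu$ on $2J$.

This is immediate if $j_0=0$. Otherwise, suppose that $|u^{(j)}|$ varies by a bounded factor on every interval $[t-D(t)/2,\,t+D(t)/2]$, $t\in2J\setminus Z$, as it does for $j=j_0$. On such an interval $u^{(j-1)}$ is monotone and has no zero. Therefore $|u^{(j-1)}(t)|\ge cD(t)|u^{(j)}(t)|$. Integrating this bound on the logarithmic derivative gives the supposed property for $j-1$. Descending to $j=1$ proves the claim. The required pairs are the points of each $Z$, with the corresponding $\rho$.

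Finally, on $\{0<u\le\tau\}$, (8) gives $u'^2/u\le C\min(\rho_k^{s-2},\,\tau|t-t_k|^{-2})$. At most $C\tau^{-1/4}$ pairs have $\rho_k>\tau^{1/4}$, and each contributes at most $C\tau^{1/2}$ to the integral. The others together contribute at most $C\tau^{(s-2)/4}$. ■

The second lemma keeps the approximation error in the uniform norm and the stochastic error in a Hellinger type norm. A plain Hellinger bound would allow the approximation error to concentrate in a narrow valley, where it is most harmful.

**Lemma 3** *Let $u$ be the subdensity of the observations with a given mark. Suppose that $|u-\bar u|\le C\varepsilon$ on $I$ for some $\bar u\in\mathcal F_I$. There are an estimator $\hat u\in\mathcal F_I$ and a random variable $V\ge1$, each of whose moments is bounded by a constant, such that*
$$\int_{I\cap\{|\hat u-\bar u|>V\varepsilon\}}\frac{(\hat u-\bar u)^2}{\hat u+\bar u}\le\frac Vn .$$

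**Proof:** All integrals are over $I$. For a positive function $v$ define
$$\mathcal K_v=\Big\{K:\ |K|\le n,\ \int K^2v\le n,\ \varepsilon\int|K|\le1\Big\},\qquad\|q\|_v=\sup_{K\in\mathcal K_v}\int Kq .$$
The supremum is attained, by weak compactness. If $K\in\mathcal K_v$, then $K^2/n\in\mathcal K_v$, so
$$\int K^2w\le n(1+\|w-v\|_v).\tag{9}$$
Thus $\|q\|_v\le(1+\|w-v\|_v)^{1/2}\|q\|_w$. Taking $q=w-v$ gives $(1+\|w-v\|_v)^{1/2}\le1+\|w-v\|_w$. Using also the first inequality with $v$ and $w$ exchanged, we find that
$$\|\cdot\|_v\ \text{ and }\ \|\cdot\|_w\ \text{ agree up to the factor }\ 1+\|w-v\|_w.\tag{10}$$

Put $\Delta(v,w)=\|w-v\|_{(v+w)/2}$. Let $\mathcal N$ be a maximal subset of $\mathcal F_I$ in which distinct elements have $\Delta>1$. It is finite. For each pair in $\mathcal N$ choose $K_{vw}=-K_{wv}\in\mathcal K_{(v+w)/2}$ with $\int K_{vw}(w-v)=\Delta(v,w)$.

Say that $w$ *beats* $v$ if the sample mean estimating $\int K_{vw}u$ is at least $\int K_{vw}(v+w)/2$. Let $R(v)$ be the largest $\Delta(v,w)$ over the $w$ that beat $v$, or zero if there are none. Let $\hat u$ minimize $R$ on $\mathcal N$.

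Take $v\in\mathcal N$ with $\Delta(v,\bar u)\le1$. Then $\|u-v\|_v\le C$ by (10), and $K_{vw}/\sqrt2\in\mathcal K_v$. Hence $|\int K_{vw}(u-v)|\le C$ and, by (9), $\int K_{vw}^2u\le Cn$. Bernstein's inequality gives
$$P(w\text{ beats }v)\le Ce^{-c\Delta(v,w)}.$$

For $x\ge1$, consider the $w\in\mathcal N$ with $\Delta(v,w)\le x$. By (10) they lie in the $\|\cdot\|_v$-ball of radius $2x^2$ about $v$, and so do their midpoints. By (10) again, they are $(3x^2)^{-1}$-separated in this norm. Comparing volumes shows that there are at most $(Cx)^C$ of them. So $R(v)$ has an exponential tail.

If $\hat u\ne v$, one of them beats the other, so $\Delta(\hat u,v)\le R(v)$. Then (10) gives
$$\mu:=1+\Delta(\hat u,\bar u)\le C(1+R(v))^4 .$$

Put $q=\hat u-\bar u$, $w=(\hat u+\bar u)/2$, $A=\{|q|>\mu\varepsilon\}$ and $D=\int_Aq^2/w$. If $D>0$, the function $K=\mu q1_A/(Dw)$ has $\int Kq=\mu>\|q\|_w$, so $K\notin\mathcal K_w$. But
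$$\varepsilon\int|K|\le1,\qquad|K|\le2\mu/D,\qquad\int K^2w=\mu^2/D .$$
Therefore $D\le2\mu^2/n$, and we may take $V=2\mu^2$. ■

### 4.2 Appendix 2: proofs

**Proposition 1** *The function $\phi$ in (6) has the following properties, uniformly in $a$.*

*a) $E\,|\int\phi\cdot a-G(a)|\le C(n^{-\gamma_1}+n^{-\gamma_2})$.*

*b) $E\int|a||\phi|^2$ is at most $C$ if $s>2$, and at most $C\log^2n$ if $s=2$.*

*c) If $s>2$, then $E\int_{\{a\ne0\}}|a|\,|\phi-\Omega(a)a'|^2\to0$.*

*In particular, $E|\widehat G-G(a)|\le Cn^{-\gamma}$.*

**Proof:** The last assertion follows from a) and b), since $\gamma\le1/3$ when $s=2$.

**STEP 1: one cell.** Fix $I$ and drop it from the notation. Adding a multiple of $\varepsilon$ to the Taylor polynomials of $a$ gives a vector $\bar a$, with components in $\mathcal F_I$, such that $|\bar a-a|+h|\nabla(\bar a-a)|\le C\varepsilon$ on $I^*$. Put
$$q=\bar a-\hat a,\qquad\delta=a-\hat a,\qquad W=|\bar a|+|\hat a|,\qquad B=\varepsilon+\sup_I|a| .$$
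Note that $W\asymp|a|+|\hat a|$ and $W\ge\varepsilon$.

Apply Lemma 3 to each component, and let $V$ be a large multiple of the largest resulting variable. Write $x\lesssim x'$ for $x\le CV^Cx'$. With $A=\{t\in I:|q|>V\varepsilon\}$, consideration of the largest component of $q$ gives
$$\int_A\frac{|q|^2}W\lesssim\frac1n,\qquad\text{and hence}\qquad\int_I\frac{|\delta|^2}W\lesssim\varepsilon h^p,\tag{11}$$
because $1/n\le\varepsilon h^p$. By equivalence of norms and Cauchy–Schwarz, $x=\sup_I|q|$ satisfies $x\lesssim\{\varepsilon(B+x)\}^{1/2}$. Thus
$$\sup_I\,(|q|+|\delta|+h|\delta'|)\lesssim\sqrt{\varepsilon B}.\tag{12}$$

Call $I$ *regular* if $\varepsilon+\inf_I|a|\ge B/C_1$, and *steep* otherwise. The large constant $C_1$ is fixed in Step 4. Put $b=B$ for a regular cell and $b=\varepsilon$ for a steep one.

We have $b\lesssim|\hat a|\lesssim B$ on $I$. For the lower bound on a regular cell, (12) shows that either $\sup|q|\le\frac12\inf|\bar a|$, or $B\lesssim\varepsilon\le|\hat a|$. Now (7) gives
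$$|\hat a'|^2\lesssim Bh^{-2}|\hat a|,\qquad\frac{|\hat a'|}{|\hat a|}+\frac{|W'|}W\lesssim\Lambda:=\frac1h\sqrt{\frac Bb}.\tag{13}$$

**STEP 2: the linearization error.** Integration by parts gives $G(a)-\int\phi\cdot a=\sum_I\int_{\mathcal T}\chi_Ie_I$. Since $D\omega(\hat a)\hat a=0$ by homogeneity,
$$e_I=\{\omega(a)-\omega(\hat a)-D\omega(\hat a)\delta\}\cdot\hat a'+\{\omega(a)-\omega(\hat a)\}\cdot\delta' .$$
Use Taylor's formula when $|\delta|\le|\hat a|/2$. Otherwise $|\delta|\asymp W$, and we use the bounds $|\omega|\le C$ and $|D\omega(\hat a)|\le C/|\hat a|$. In both cases
$$|\omega(a)-\omega(\hat a)|\le C\frac{|\delta|}W,\qquad|e_I|\le C\frac{|\delta|^2}W\frac{|\hat a'|}{|\hat a|}+C\frac{|\delta||\delta'|}W.\tag{14}$$

We claim that, on each segment crossing $I$ in the direction of differentiation,
$$\int|e_I|\lesssim\Lambda\int_A\frac{|q|^2}W+\frac{\varepsilon^2}b.\tag{15}$$

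Consider the first term in the bound for $e_I$. On $A$ it is handled by (13). Off $A$ we have $|\delta|\lesssim\varepsilon$. Moreover $\int|\hat a'|/|\hat a|^2\le C/\inf|\hat a|\lesssim1/b$, because each component of $\hat a$ has boundedly many monotone pieces.

In the second term use $|\delta'|\le|q'|+C\varepsilon/h$. The part containing $\varepsilon/h$ obeys (15), since $\Lambda\ge1/h$. It remains to bound $\int(|q|+\varepsilon)|q'|/W$. By (13), the segment can be cut into intervals $J$ with $1/|J|\lesssim\Lambda$, on each of which $W$ varies by a bounded factor.

Suppose $x=\sup_J|q|>2V\varepsilon$. By Markov's inequality, $|q|>x/2$ on a fixed fraction of $J$. Therefore
$$\int_J(|q|+\varepsilon)|q'|\le Cx^2\lesssim\Lambda\int_{J\cap A}|q|^2 .$$
On the union of the other intervals, $|q|\le2V\varepsilon$. Counting monotone pieces shows that the integral of $|q'|$ over this union is $\lesssim\varepsilon$, so its contribution is $\lesssim\varepsilon^2/b$. This proves (15).

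Integrating over the segments and using (11), we get
$$E\int_I|e_I|\le C\Big(\frac\Lambda n+\frac{\varepsilon^2h^{p-1}}b\Big).\tag{16}$$

**STEP 3: the active cells.** Put $\beta=B/(\nu^2\varepsilon)$. We show that
$$P(I\text{ active})\le C\min(\beta,1/\beta).\tag{17}$$
Comparison with $\bar a$ shows that the expected count in $I^*$ is at most $C\nu^3\beta$. It also shows that the expected count in $I$ is at least $c\nu^3\beta-C\nu$.

The first fact gives the bound $C\beta$ when $h>h_0$. When $h=h_0$ we have $\beta\ge1$, and that bound is trivial.

For the bound $C/\beta$ we may suppose $\beta$ large, which excludes the largest cell size. By Chebyshev's inequality, with probability at least $1-C/\beta$ the cell $I$ contains at least $(2^{s+p}\nu)^3$ marked observations. Then every cell of size $2h$ meeting $I$ is selected, and $I$ is inactive. This proves (17).

The right side of (16) is at most $C(1+1/\beta)/(nh)$ for a regular cell. For a steep cell it is at most $Ch^{s+p-1}(1+\sqrt\beta)$. There are at most $Ch^{-p}$ cells of size $h$, and the first two samples are independent. So
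$$E\Big|\int\phi\cdot a-G(a)\Big|\le C\sum_h\frac1{nh^{p+1}}+C\sum_{I\text{ steep}}\min(1,\beta)\,h^{s+p-1}.$$
The first sum is at most $Cn^{-\gamma_1}$.

**STEP 4: the steep cells.** We prove
$$\sum_{I\text{ steep}}\min(1,\beta)\,h^{s+p-1}\le C(n^{-\gamma_1}+n^{-\gamma_2}),\qquad\sum_{I\text{ steep}}\min(1,\beta)\,Bh^{p-2}=o(1).\tag{18}$$
The first bound completes the proof of a).

On a steep cell, $B>C_1\varepsilon$ and the oscillation of $|a|=\sum_ja_j$ is at least $B/2$. For $C_1$ large, comparison with the polynomial $|\bar a|$ shows that some partial derivative of $|a|$ has absolute value at least $cB/h$ on a fixed fraction of $I$. The lines in that coordinate direction which meet this set have $(p-1)$-dimensional measure at least $ch^{p-1}$. By Fubini's theorem, it suffices to bound, on each line, the sums of
$$\min(1,\beta)\,h^s\qquad\text{and}\qquad\min(1,\beta)\,B/h$$
over the cells met in this way. When $p=1$ there is just one line.

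Apply Lemma 2 to the restriction of $|a|$ to the line. Each such cell is assigned a pair $(t_k,\rho_k)$ with
$$\operatorname{dist}(t_k,I)\le Ch,\qquad B\le Ch^2\rho_k^{s-2}.\tag{19}$$
The constant $C$ here does not depend on $C_1$, and we take $C_1>C$. Then there are no steep cells if $s=2$. If $s>2$, then $\rho_k\ge h\ge h_0$.

Define $h(\rho)=(\rho^{s-2}n^{-2})^{1/(3s+2p-2)}$. By (19),
$$\beta\le C\{h(\rho_k)/h\}^{3s+2p-2},$$
and each pair receives boundedly many cells of each size. Summing over the dyadic sizes, a pair contributes at most $Ch(\rho_k)^s$ to the first sum and $C\rho_k^{s-2}h(\rho_k)$ to the second.

Since $\sum\rho_k\le C$, it remains to maximize $h(\rho)^s/\rho$ and $\rho^{s-3}h(\rho)$ over $h_0\le\rho\le C$. Both are multiples of powers of $\rho$, so the maxima occur at the endpoints. As $h(h_0)=h_0$, the first is at most
$$C\{h_0^{s-1}+h(1)^s\}=C(n^{-\gamma_1}+n^{-\gamma_2}).$$
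The second is at most $C\{h_0^{s-2}+h(1)\}=o(1)$. This proves (18).

**STEP 5: the variance.** Write (6) as $\phi^{(1)}-\phi^{(2)}$. Since $\sum\chi_I'=0$ almost everywhere on $\mathcal T$, we have there
$$\phi^{(2)}=\sum_I\chi_I'\{\omega(\hat a_I)-\omega(a)\}.$$
By (11) and (14), the cells of size $h$ contribute at most $Ch^{s/2-1}$ to the norm $(E\int|a||\phi^{(2)}|^2)^{1/2}$. The sum over $h$ is bounded if $s>2$, and is $O(\log n)$ if $s=2$.

By Jensen's inequality, $|\phi^{(1)}|^2\le C\sum\chi_I|\hat a_I'|^2/|\hat a_I|^2$. On a regular cell, (12) gives
$$|a|\frac{|\hat a'|^2}{|\hat a|^2}\lesssim\frac{|a'|^2}{|a|}1\{a\ne0\}+h^{s-2},\tag{20}$$
and the right side is bounded by Glaeser's inequality.

On any cell, distinguishing whether $|\bar a|\le2|\hat a|$ gives $|a|/|\hat a|\lesssim1+1_A|q|^2/(\varepsilon W)$. So (11) and (13) yield
$$\int_I|a|\frac{|\hat a'|^2}{|\hat a|^2}\lesssim Bh^{p-2}.$$
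By (17) and (18), the steep cells contribute $o(1)$. This proves b).

For c), put $h_*=n^{-1/(3s+2p)}$. Cells with $h>h_*$ have $\beta\le C/n$, so by (17) they contribute $o(1)$ to all these bounds. As $\sum_{h\le h_*}h^{s/2-1}\to0$, the term $\phi^{(2)}$ is negligible.

Fix $\tau>0$. By (20) and Lemma 2, the contributions of $\phi^{(1)}$ and $\Omega(a)a'$ on $\{|a|\le\tau\}$ have upper limits that tend to zero with $\tau$. By (19), a cell with $h\le h_*$ that meets $\{|a|>\tau\}$ is regular for large $n$. On that set, (12) gives
$$|\Omega(\hat a)\hat a'-\Omega(a)a'|\lesssim\tau^{-2}h_*^{s/2-1}.$$
Let $n\to\infty$ and then $\tau\to0$. ■

**Proof of Theorem 1:**

By Lemma 1 and Assumption 2, $Q(\theta_\psi)-Q(\theta)\le C\|\theta-\theta_\psi\|^2$. Say that stage $k$ succeeds if all its medians have error at most $\lambda\delta_k^2/16$. If $\|\theta^k-\theta_\psi\|\le\delta_k$ and stage $k$ succeeds, then for $c_0$ small
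$$\lambda\|\theta^{k+1}-\theta_\psi\|^2\le Cc_0^2\delta_k^2+\lambda\delta_k^2/8\le\lambda\delta_{k+1}^2 .$$

Condition on the earlier stages. By Proposition 1 and Fubini's theorem, each line integral has mean absolute error at most $C\delta_k(n2^{k-k_n})^{-\gamma}$. Its error therefore exceeds $\lambda\delta_k^2/16$ with probability at most $C2^{-(k_n-k)/2}$. A median fails only if six batches fail. So stage $k$ fails with probability at most $C2^{-3(k_n-k)}$.

Let $k$ be the first stage that fails, with $k=k_n+1$ if none does. Then $\|\widehat\theta-\theta_\psi\|\le\delta_k+\sum_{j\ge k}\delta_j=3\delta_k$. Hence
$$E\|\widehat\theta-\theta_\psi\|^2\le C\sum_{k\le k_n+1}\delta_k^2\,2^{-3(k_n-k)}\le Cn^{-2\gamma}.\qquad■$$

**Proof of Theorem 2:**

**STEP 1: three blocks.** Take three disjoint closed cubes $A_1,A_2,A_3\subset(0,1)^p$ of side $1/5$. Let $0\le\zeta_i\le1$ be smooth, supported in $A_i$, and equal to one on its middle half. Let $v_1,v_2$ be smooth densities with disjoint supports in $(0,\tau)^{d-p}$, and let $Z_i$ have density $v_i$.

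Our laws consist of three blocks, with $\bar x$ in $A_1$, $A_2$ and $A_3$ respectively. For a small fixed $\tau$, the blocks have disjoint projections for every $\theta\in\Theta$. Their contributions to $Q$ then add.

The third block has $m=1/2$ and design proportional to $\zeta_3v_1$. Its mass, which is at least $1/2$, makes the total equal to one. Its contribution to $Q$ is free of $\theta$.

The first block has design $\zeta_1v_1$ and $m(x)=1/2+\mu(x\theta_1)$, with $\theta_1$ small. Here $\mu\not\equiv0$ is smooth, supported in the middle quarter of $A_1$, and $|\mu|\le1/4$. Up to a constant, this block contributes $Q_1(\theta-\theta_1)$, where
$$Q_1(\theta)=\int\big\{\Phi\big(\tfrac12+E\mu(t-Z_1\theta)\big)-\Phi(\tfrac12)\big\}\,dt .$$
This function is smooth. We have $\|\mu-\mu(\cdot-x)\|_2\ge c\|x\|$ for bounded $x$, and $\Phi$ is strongly convex on $[1/4,3/4]$. So on $2\Theta$,
$$Q_1(0)-Q_1(\theta)\ge c\int\operatorname{var}\mu(t-Z_1\theta)\,dt\ge c\|\theta\|^2 .$$

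If the second block is omitted, $\theta_\psi=\theta_1$. Two values of $\theta_1$ at distance $cn^{-1/2}$ give samples with bounded Kullback–Leibler divergence. This proves $R_n\ge cn^{-1/2}$.

The second block will have Hölder norm at most $Cc_*$, for a small fixed $c_*$. By Lemma 1, the gradient of its contribution $Q_2$ and the Lipschitz constant of that gradient are at most $Cc_*$. So $Q$ is strongly concave on a ball of fixed radius about $\theta_1$. Outside this ball it lies below its maximum by a fixed amount. Assumption 2 therefore holds with a fixed $\lambda$, and on the ball
$$\|\theta-\theta_\psi\|\asymp\|\nabla Q(\theta)\|.\tag{21}$$

**STEP 2: the second block.** From now on $\gamma<1/2$. Put
$$J=\lceil\log n\rceil,\qquad K=J^9,\qquad R=K^3,\qquad\epsilon=h^s/K,$$
with $h$ chosen below. Let $x_1^0$ be the first coordinate of the centre of $A_2$. There are two constructions.

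- *Flat.* Set $F_0=\epsilon\zeta_2$ and $\ell=h$. The points $t_1,\dots,t_N$ form a grid of spacing $4Rh$ in the middle quarter of $A_2$, so $N\asymp(Rh)^{-p}$.
- *Valley.* Set $F_0=\{\epsilon+(x_1-x_1^0)^2\}\zeta_2$ and $\ell=\sqrt\epsilon\le h$. The grid is confined to the hyperplane $x_1=x_1^0$, so $N\asymp(Rh)^{-(p-1)}$.

Use the first if $\gamma=\gamma_1$ and the second otherwise. Put $\sigma=\epsilon\ell h^{p-1}$, and choose $h$ so that $n\sigma K^3=1$.

Let $0\le\varphi\le1$ be smooth, supported in $[-1,1]^p$, and equal to one on $[-\frac12,\frac12]^p$. For $\xi\in[0,K]^N$ put
$$F_\xi=F_0+\epsilon\sum_k\xi_k\varphi_k,\qquad\varphi_k(\bar x)=\varphi\{(\bar x-t_k)/h\}.$$
Since $\epsilon K=h^s$, these functions have bounded Hölder norm.

In case (i), the second block is $f_1=c_*F_\xi v_2$ and $f_0=c_*(\zeta_2-F_\xi)v_2$. The whole design then depends on neither $\xi$ nor $n$.

In case (ii), the block has design $c_*(F_0v_1+F_\xi v_2)$. Its regression is $1/4$ on the support of $v_1$ and $3/4$ on that of $v_2$. The whole regression is then free of $\xi$ and has a smooth extension with values in $[1/4,3/4]$.

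Let $\theta^*$ have $(1,1)$ entry $R\ell$ and all other entries zero. For $\theta$ near the segment $[0,\theta^*]$, the functions $\varphi_{k,\theta}(t)=E\varphi_k(t-Z_2\theta)$ have disjoint supports. By translation invariance,
$$Q_2(\xi,\theta)=Q_2(0,\theta)+\sum_k\Gamma(\xi_k,\theta)$$
for a single function $\Gamma$ with $\Gamma(0,\theta)=0$.

Put $u_1(t)=EF_0(t-Z_1\theta)$ and $u_2(t)=EF_\xi(t-Z_2\theta)$. On the support of $\varphi_{k,\theta}$, the second derivative of the integrand of $Q_2$ with respect to $u_2$ is
$$c_*\Phi''(u_2)\ \text{ in case (i)},\qquad\frac{c_*\Phi''(r_\theta)\,u_1^2}{4(u_1+u_2)^3}\ \text{ in case (ii)}.$$
In both cases it lies in $[0,C/u_2]$, and it is at least $c/u_2$ when $u_1\le u_2\le2u_1$. Multiplying by $\epsilon^2\varphi_{k,\theta}^2$ and integrating gives, for $x\in[0,K]$,
$$c\sigma1\{x\le1\}\le\partial_x^2\Gamma(x,0)\le\frac{C\sigma}{\sqrt{1+x}},\qquad0\le\partial_x^2\Gamma(x,\theta^*)\le\frac{C\sigma}R.\tag{22}$$

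For the lower bound, integrate over the box about $t_k$ with sides $\ell,h,\dots,h$. For the first upper bound, use $\varphi_k^2/(F_0+\epsilon x\varphi_k)\le1/(F_0+\epsilon x)$. For the last bound in the flat construction, use $u_2\ge\epsilon$, $\varphi_{k,\theta^*}\le C/R$ and $\int\varphi_{k,\theta^*}\le Ch^p$. In the valley construction, use $u_2\ge c(D^2+R^2\epsilon)$, where $D$ is the distance to the hyperplane.

**STEP 3: two priors.** Consider $\{\Gamma(x,0)-x\,\partial_x\Gamma(0,0)\}/\sigma$. By (22), it is bounded by $CK^{3/2}$ on $[0,K]$, and its second difference at $0,\frac12,1$ is at least some constant $c_1>0$.

A polynomial of degree $J$ within $c_1/8$ of this function would have second difference at least $c_1/2$. But Markov's inequality bounds its second derivative by $CJ^4K^{-1/2}\to0$. So no such polynomial exists.

The Hahn–Banach and Riesz theorems now give probability measures $\pi_0,\pi_1$ on $[0,K]$, with the same first $J$ moments, such that
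$$\int\Gamma(x,0)\,d(\pi_1-\pi_0)\ge c\sigma .$$
By (22), the same integral at $\theta^*$ is $O(\sigma K^2/R)=o(\sigma)$. The mean value theorem provides $\theta_0\in[0,\theta^*]$ with
$$N\Big\|\int\nabla_\theta\Gamma(x,\theta_0)\,d(\pi_1-\pi_0)\Big\|\ge\Delta_n:=\frac{cN\sigma}{R\ell}.$$

Up to powers of $\log n$, the flat construction has $\Delta_n=h^{s-1}$ and $h^{s+p}=1/n$. The valley construction has $\Delta_n=h^s$ and $h^{3s/2+p-1}=1/n$. In both, $\Delta_n\ge n^{-\gamma}(\log n)^{-C}$.

**STEP 4: separation of the orientations.** Under prior $i$, draw the $\xi_k$ independently from $\pi_i$. We have
$$\partial_{\xi_k}Q_2=\sum_y\int H_y(x\theta)\,\partial_{\xi_k}f_y(x)\,dx,$$
the integral being over the second block. By (2) and (3), the $\theta$-gradient of $H_y(x\theta)$ is at most $Cg_y^{-1/2}$, and $g_y\ge cu_2$ on the support of $\varphi_{k,\theta}$. Two applications of Cauchy–Schwarz give
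$$\|\partial_x\nabla_\theta\Gamma\|^2\le C\Big(\int\frac{\epsilon\varphi_{k,\theta}}{\sqrt{u_2}}\Big)^2\le C\,|\operatorname{supp}\varphi_{k,\theta}|\int\frac{\epsilon^2\varphi_k^2}{F_0}\le\frac{C\sigma}N .$$
Under either prior, the variance of $\nabla Q_2(\xi,\theta_0)$ is therefore at most $CK^2\sigma\le C/n=o(\Delta_n^2)$.

By the inverse function theorem, choose $\theta_1$ within $Cc_*$ of $\theta_0$ so that $\nabla Q(\theta_0)$ has mean zero under prior 0. By (21), $\|\theta_\psi-\theta_0\|=o_P(\Delta_n)$ under prior 0. Under prior 1, $\|\theta_\psi-\theta_0\|\ge c\Delta_n$ with probability tending to one.

**STEP 5: the mixtures cannot be distinguished.** Change the prior of one $\xi_k$ at a time, conditionally on the others. Let $f^*$ be the law with $\xi_k=0$. Let $\dot f$ be the derivative of the law in $\xi_k$, including the adjustment of the third block. The law is affine in $\xi_k$, and
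$$\varsigma:=\sum_y\int\frac{\dot f_y^{\,2}}{f_y^*}\le C\int\frac{\epsilon^2\varphi_k^2}{F_0}+C\epsilon^2h^p\le C\sigma .$$

Under $f^*$, the sample likelihood ratios for $\xi_k=x$ and $\xi_k=x'$ have inner product $(1+xx'\varsigma)^n$. So the squared $L_2$ distance between the two mixed likelihood ratios is
$$\sum_{j>J}\binom nj\varsigma^j\Big(\int x^j\,d(\pi_1-\pi_0)\Big)^2\le\sum_{j>J}\frac{(Cn\sigma K^2)^j}{j!}\le\frac1{J!}.$$
The total variation distance between the full mixtures is thus at most $N/\sqrt{J!}\to0$.

By Step 4, any estimator has error at least $c\Delta_n$ with probability at least $1/2-o(1)$ under one of the priors. Case (ii) applies to every $\Phi$, which gives the bound on $R_n$. ■

**Proof of Theorem 3:**

Split each term of (5) according to whether $g_{y'}\le\tau$. On $\{g_{y'}\le\tau\}$ its integral is small with $\tau$, uniformly in $\theta$ and $\eta$, by (2), (3) and the last part of Lemma 2. On the complement, $H^\eta_{yy'}$ converges uniformly. So the Hessians of $Q^\eta$ converge uniformly, and $Q\in C^2$. Assumption 2 makes $W_\psi$ positive definite.

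The $(j,i)$ coordinate of $\nabla_\theta\psi(y,r^\eta_\theta(x\theta))$, for $y\in\{0,1\}$, is
$$\sum_{y'}H^\eta_{yy'}\,\big(z_j\,\partial_ig_{y'}-\partial_ig_{y'}^{z_j}\big),\tag{23}$$
evaluated at $x\theta$. Take $y=Y^*$. The same splitting shows that (23) converges in $L_2$, uniformly in $\theta$. Averaging over $Y^*$ shows that $S_\theta$ exists and is $L_2$-continuous in $\theta$.

Differentiating the integrand of (4) shows that the three functions $\Omega(a)a'$, evaluated at the mark $(y,U)$, add up almost surely to
$$\sum_{y'}H_{yy'}\big(U\,\partial_ig_{y'}-\partial_ig_{y'}^{z_j}\big).$$
The terms with third derivatives of $H$ cancel by symmetry. The average of this expression over $(Y^*,U)$ is the corresponding coordinate of $S_\theta$.

We now use the sample splitting of Schick (1986). From disjoint parts of the first half of the data, of sizes proportional to $n$, compute:

1. the estimator $\widehat\theta$;
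2. an estimator $\widehat W$, from difference quotients of $-\widehat{\nabla Q}$ at $\widehat\theta$ with step $n^{-1/4}$;
3. the vector function $\widehat S(y,x)$, obtained by adding the functions (6) at $\widehat\theta$ and averaging over $(Y^*,U)$.

Since $\gamma_1,\gamma_2>1/2$, Theorem 1 and Proposition 1 give $\widehat\theta-\theta_\psi=O_P(n^{-1/2})$, $\widehat W\to W_\psi$ in probability, and
$$\int\widehat S\,dP=\nabla Q(\widehat\theta)+o_P(n^{-1/2}),\qquad\int\|\widehat S-S_{\theta_\psi}\|^2dP=o_P(1).$$
In particular $ES_{\theta_\psi}=0$. Let $P_n'$ be the empirical law of the second half. Chebyshev's inequality and the differentiability of $\nabla Q$ give
$$\widehat\theta+\widehat W^{-1}P_n'\widehat S=\theta_\psi+W_\psi^{-1}P_n'S_{\theta_\psi}+o_P(n^{-1/2}).$$
Exchange the halves, and let $\tilde\theta$ be the average of the two estimators. The central limit theorem concludes the proof. ■

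**Proof of Theorem 4:**

By (2), $\|\nabla_\theta\{r_\theta^\eta(x\theta)\}\|^2\le C/\{g(x\theta)+2\eta\}$. The right side has bounded integral against $f$. Integrating along a segment and letting $\eta\to0$ gives
$$E\{r_\theta(X\theta)-r_{\theta'}(X\theta')\}^2\le C\|\theta-\theta'\|^2 .$$

Compute $\widehat\theta$ from half of the data. On the other half, take $a=(g_0,g_1)$ at $\widehat\theta$ and tile $\mathcal T$ by cells of size $h_0$. On each cell use the local fit to form $\hat r=\hat g_1/(\hat g_0+\hat g_1)$. By (11) and the first bound in (14),
$$E\int g\,(\hat r-r_{\widehat\theta})^2\le Ch_0^s .$$
Since $2\gamma\ge s/(s+p)$, Theorem 1 gives the upper bound for $\hat m(x)=\hat r(x\widehat\theta)$.

For the lower bound, use the three blocks with $\theta_1=0$. Take the flat construction with $K=R=1$, $h=cn^{-1/(s+p)}$ and $\xi\in\{0,1\}^N$. Let the second block be $f_0=F_0v_2$ and $f_1=F_\xi v_2$. Then $m$ depends on $\bar x$ only. By Jensen's inequality $Q_2$ is maximal at zero, so Assumption 2 holds with $\theta_\psi=0$, and the target is $m$.

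Changing one $\xi_k$ moves $m$ between $1/2$ and $2/3$ on a set of probability at least $ch^{s+p}$. The corresponding $\chi^2$ divergence per observation is at most $Ch^{s+p}$. Assouad's lemma (Tsybakov (2009), Chapter 2) bounds the risk below by $cNh^{s+p}\asymp n^{-s/(s+p)}$. ■
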